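# Ranking by k-Way Classification: How Many Rankings Can Be the Most Probable One?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hüllermeier and Fürnkranz showed that exact pairwise preference probabilities suffice to minimize the Spearman risk in label ranking, and observed that they do not suffice for the 0/1-loss. We determine how much is lost, and how much is regained if the base classifiers choose among up to $k$ of the $m\ge 6$ labels. Fix $p<1/2$. Assume that the classifiers return exact probabilities, and that the most probable ranking is unique and has probability at least $p$. The shortest list certain to contain this ranking then has worst-case length $\Theta(\beta)^m$, with absolute constants. Here $\beta$ is the smallest of $m$ and the numbers $t\,p^{-1/t}$ for integers $1\le t\le (k-1)/2$. The length is exactly $m!$ for $k=2$, and at least $2^{\lfloor m/2\rfloor}$ even for $k=m$. The lower bound rests on a construction of $k$-restricted min-wise independent distributions whose largest atom is optimal up to a factor $2^{O(k)}$.

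## I. INTRODUCTION

Suppose a canteen manager wants to know the most common order of preference over her dishes among guests of a certain type. She does not collect complete rankings, but she can offer small menus and record what is chosen. If most of these guests share one ranking, menus of two dishes will reveal it. If only a tenth of them do, the other guests may hide it. How many rankings does she then have to consider, and do larger menus help?

The same question arises for *ranking by pairwise comparison* (RPC), which trains one classifier for each pair of labels. Hüllermeier and Fürnkranz [10] proved that weighted voting minimizes the Spearman risk if these classifiers return exact probabilities. For the 0/1-loss, the optimal prediction is the most probable ranking, or *mode*. They gave a three-label example in which voting misses the mode, and traced the failure to the information lost by splitting rankings into pairs.

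A natural remedy is to train classifiers on larger sets of labels. We determine what it can achieve, whatever procedure combines their outputs. Assume exact classifiers on all sets of at most $k$ out of $m\ge6$ labels, and a unique mode of probability at least $p$, where $p<1/2$. In the worst case, the following numbers of rankings remain candidates for the mode.

| classes per base learner | number of candidates |
|---|---|
| $k=2$ | $m!$ |
| $k=3,4$ | $\Theta(\min\{m,\,1/p\})^m$ |
| $k=5,6$ | $\Theta(\min\{m,\,1/\sqrt p\})^m$ |
| $k>2\lceil\ln(1/p)\rceil$ | $\Theta(\min\{m,\,\ln(1/p)\})^m$ |

These are instances of a single bound, which holds for all $k$ with absolute constants. For fixed $p$, the step from pairs to triples reduces factorial growth to exponential growth. Larger classifiers lower the base to order $\ln(1/p)$, but the growth stays exponential.

Section II recalls two descriptions of a random ranking, and Section III states the problem. Section IV contains the counting argument for the upper bound. Section V shows how to hide a probable ranking behind uniform choice probabilities. The main theorem is proved and compared with earlier work in Section VI.

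## II. CHOICE PROBABILITIES AND FLOWS

We identify the labels with $[m]=\{1,\dots,m\}$. For a ranking $\tau$, let $A_i(\tau)$ be the set of labels that precede $i$. A distribution $P$ over rankings has the *choice probabilities*

$$c_P(i,T)=P\big(A_i(\tau)\cap T=\emptyset\big),\qquad T\subseteq[m]\setminus\{i\}. \tag{1}$$

Thus $c_P(i,T)$ is the probability that $i$ is the best label in the menu $T\cup\{i\}$.

Two distributions are *$k$-equivalent* if these probabilities agree whenever $|T|\le k-1$. A distribution is *$k$-uniform* if it is $k$-equivalent to the uniform distribution $U$. This property is also known as $k$-restricted min-wise independence [2].

Let $y_{il}(\tau)=1$ if $l\in A_i(\tau)$, and $y_{il}(\tau)=-1$ otherwise. Then (1) is the expectation of $\prod_{l\in T}(1-y_{il})/2$. Hence two distributions are $k$-equivalent if and only if, for each $i$, they give the same expectation to every polynomial of degree at most $k-1$ in the variables $(y_{il})_{l\ne i}$.

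The second description comes from random utility theory [4], [5]. A ranking is a path from $\emptyset$ to $[m]$ that adds one label at a time. Write $(A,i)$ for the edge from $A$ to $A\cup\{i\}$, where $i\notin A$. For any real or complex function $f$ on the edges, put

$$\partial f(A)=\sum_{i\in A}f(A\setminus\{i\},i)-\sum_{i\notin A}f(A,i),\qquad c_f(i,T)=\sum_{A\subseteq[m]\setminus(T\cup\{i\})}f(A,i).$$

We call $f$ a *circulation* if $\partial f=0$.

The *flow* of $P$ is $f_P(A,i)=P(A_i(\tau)=A)$. It is a nonnegative unit flow from $\emptyset$ to $[m]$, and $c_{f_P}=c_P$. Conversely, every nonnegative unit flow in this acyclic graph is a convex combination of paths, and hence is the flow of a distribution.

## III. THE PREDICTION PROBLEM

### A. Base Learners with k Classes

Fix an instance $x$, and let $P=\Pr(\cdot\mid x)$ be the distribution of its ranking. For each menu of at most $k$ labels, a base classifier predicts the best label in that menu. As in [10], we consider the ideal case in which the classifiers return exact probabilities. A *$k$-way method* is any procedure whose input consists of these probabilities. Its running time is unrestricted.

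For $k=2$, the input is the valued preference relation of RPC. For $k=3$, it determines the distribution of the complete order on each triple, because

$$P(i\succ j\succ l)=c_P(j,\{l\})-c_P(j,\{i,l\}).$$

### B. Lists of Candidates

Call a distribution *$p$-peaked* if it has a unique mode and this mode has probability at least $p$. Given the choice probabilities for menus of size at most $k$, a ranking is a *candidate* if it is the mode of some $p$-peaked distribution with these probabilities. Let $L_k(m,p)$ be the largest possible number of candidates.

A method that must list the mode of every $p$-peaked distribution has to list all candidates, and nothing else is needed. So $L_k(m,p)$ is the optimal worst-case length of such a list.

If $p>1/2$, the mode agrees with every pairwise majority, and $L_k(m,p)=1$. Our subject is the range $p<1/2$.

## IV. COUNTING CANDIDATES

A family of sets *shatters* a set $D$ if every subset of $D$ is the intersection of $D$ with a member of the family. Its *VC-dimension* is the largest size of a shattered set. The first lemma adapts the argument behind Rao's bound for orthogonal arrays [15].

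**Lemma 1:** Let $p>0$, and let $1\le t\le(k-1)/2$ be an integer. Let $P_\sigma$, $\sigma\in\mathcal C$, be $k$-equivalent distributions with $P_\sigma(\sigma)\ge p$. If $\{A_i(\sigma):\sigma\in\mathcal C\}$ shatters a set of $d$ labels for some $i$, then

$$\sum_{r=0}^t\binom dr\le\frac1p . \tag{2}$$

In particular, $d\le t\,p^{-1/t}$.

*Proof:* Let $D$ be the shattered set and $B$ the left-hand side of (2). For $\xi\in\{-1,1\}^D$ define

$$g_\xi(\tau)=\Big(\sum_{T\subseteq D,\ |T|\le t}\ \prod_{l\in T}\xi_l\,y_{il}(\tau)\Big)^2 .$$

This polynomial has degree at most $2t\le k-1$, so its expectation is the same under all $P_\sigma$. Some $\sigma\in\mathcal C$ has $y_{il}(\sigma)=\xi_l$ for all $l\in D$, and then $g_\xi(\sigma)=B^2$. Since $g_\xi\ge0$, the common expectation is at least $pB^2$.

For every $\tau$, the average of $g_\xi(\tau)$ over $\xi$ equals $B$, because the cross terms cancel. Hence $pB^2\le B$. The last claim follows from $B\ge(d/t)^t$. $\square$

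Lemma 1 constrains the labels one at a time. To combine these constraints we use a result of Haussler, Littlestone and Warmuth [9]:

> A finite family $\mathcal A$ of VC-dimension at most $d$ contains at most $d|\mathcal A|$ unordered pairs of sets that differ in exactly one element.

We apply it in a weighted form, as Haussler does in [8].

**Lemma 2:** Let $\mathcal C$ be a nonempty set of rankings of $m$ labels. If $\{A_i(\sigma):\sigma\in\mathcal C\}$ has VC-dimension at most $d$ for every $i$, then $|\mathcal C|\le(4d+1)^{m-1}$.

*Proof:* We use induction on $m$, the case $m=1$ being clear. For a label $l$, partition $\mathcal C$ into *$l$-classes* of rankings that coincide once $l$ is deleted. For an $l$-class $K$ and a label $i\ne l$, let $u$ be the number of members of $K$ in which $l$ precedes $i$, and put

$$e_l(K,i)=\min\{u,\,|K|-u\}.$$

The members of $K$ insert $l$ at $|K|$ different places in a common order. There is at least one label between any two consecutive places. As $i$ varies, $u$ therefore takes each of the values $1,\dots,|K|-1$, and

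$$\sum_{i\ne l}e_l(K,i)\ge\Big\lfloor\frac{|K|^2}{4}\Big\rfloor\ge\frac{|K|^2-1}{4}. \tag{3}$$

Now fix $i$, and let $N(A)$ be the number of $\sigma\in\mathcal C$ with $A_i(\sigma)=A$. The set $A_i(\sigma)\setminus\{l\}$ is constant on each $l$-class. Grouping the classes by this set gives

$$\sum_{l\ne i}\sum_K e_l(K,i)\le\sum_{l\ne i}\ \sum_{A\not\ni l}\min\{N(A),N(A\cup\{l\})\}\le d\,|\mathcal C|. \tag{4}$$

For the last inequality, apply the quoted result to each family $\{A:N(A)\ge r\}$, $r=1,2,\dots$, and add the bounds. The sizes of these families sum to $|\mathcal C|$.

Summing (4) over $i$ and using (3), we find a label $l$ whose classes satisfy $\sum_K(|K|^2-1)\le4d|\mathcal C|$. If there are $n$ such classes, the Cauchy–Schwarz inequality yields

$$\frac{|\mathcal C|^2}{n}\le\sum_K|K|^2\le4d|\mathcal C|+n\le(4d+1)|\mathcal C|.$$

Thus $|\mathcal C|\le(4d+1)n$. Deleting $l$ leaves $n$ rankings of $m-1$ labels and increases none of the VC-dimensions. The induction hypothesis completes the proof. $\square$

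## V. HIDING A PROBABLE RANKING

In this section there are $b\ge2$ labels. We write $\mathrm{id}$ both for the ranking $1\succ2\succ\dots\succ b$ and for the point mass on it. We look for a $k$-uniform distribution that gives $\mathrm{id}$ a large probability.

Moving mass from $U$ to $\mathrm{id}$ changes the flow by a multiple of $f_{\mathrm{id}}-f_U$. We will construct a second circulation that has the same effect on small menus but is spread thinly over all edges. Subtracting it cancels the effect and keeps the flow nonnegative.

### A. A Family of Circulations

For a complex number $s$ and sets $A,J\subseteq[b]$, let

$$w_s^J(A)=s^{|J\cap A|}(1-s)^{|J\setminus A|}.$$

For complex $u,v$ define

$$F_{u,v}(A,i)=w_v^{\{1,\dots,i-1\}}(A)\;w_u^{\{i+1,\dots,b\}}(A),\qquad G_{u,v}(A,i)=\int_0^1w_{u+\theta(v-u)}^{[b]\setminus\{i\}}(A)\,d\theta,$$

and put $C_{u,v}=F_{u,v}-G_{u,v}$.

These functions have a simple meaning for $0\le u<v\le1$. Rank the labels by independent uniform arrival times in $[0,1]$. Then $(v-u)G_{u,v}$ is the flow carried by the labels arriving in $[u,v]$. It becomes $(v-u)F_{u,v}$ if those labels are sorted by index, like one pile of an inverse riffle shuffle [1]. In particular,

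$$F_{0,1}=f_{\mathrm{id}},\qquad G_{0,1}(A,i)=\int_0^1w_q^{[b]\setminus\{i\}}(A)\,dq=f_U(A,i). \tag{5}$$

**Lemma 3:** For all complex $u,v$, the function $C_{u,v}$ is a circulation. Moreover, $c_{C_{u,v}}(i,T)$ is a polynomial in $u,v$ of total degree at most $|T|$.

*Proof:* Fix $A$. Let $\epsilon_i=1$ for $i\in A$ and $\epsilon_i=-1$ otherwise, so that $w_v^{\{i\}}(A)-w_u^{\{i\}}(A)=\epsilon_i(v-u)$. Replacing $u$ by $v$ one factor at a time gives

$$w_v^{[b]}(A)-w_u^{[b]}(A)=(v-u)\,\partial F_{u,v}(A).$$

We also have $\frac{d}{ds}w_s^{[b]}(A)=\sum_i\epsilon_i\,w_s^{[b]\setminus\{i\}}(A)$. Integrating from $u$ to $v$ shows that the same difference equals $(v-u)\,\partial G_{u,v}(A)$. Hence $\partial C_{u,v}=0$ for $u\ne v$. For $u=v$ we have $C_{u,v}=0$.

For the second claim, use $\sum_{A\subseteq J}w_s^J(A)=1$. If $T$ has $r$ elements smaller than $i$, then

$$c_{C_{u,v}}(i,T)=(1-v)^r(1-u)^{|T|-r}-\int_0^1\big(1-u-\theta(v-u)\big)^{|T|}d\theta .\qquad\square$$

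The low degree allows us to extrapolate from nearly equal parameters $u,v$ to the pair $(0,1)$. We perturb the parameters in the imaginary direction, because this changes the moduli of the factors in $w_s^J$ only to second order. Complex parameters have also been used for extrapolation in population recovery [14].

**Lemma 4:** Let $1\le t\le b$ be an integer, and let $\Lambda=6\,(61b/t)^t$. There is a real circulation $H$ such that $|H|\le\Lambda f_U$ on every edge and

$$c_H(i,T)=c_{\mathrm{id}}(i,T)-c_U(i,T)\qquad\text{whenever }|T|\le2t. \tag{6}$$

*Proof:* For $q\in[1/3,2/3]$ and complex $z$, write

$$C[q,z]=C_{q-qz,\ q+(1-q)z}.$$

By (5), $C[q,1]=f_{\mathrm{id}}-f_U$. Put $h=(2tb)^{-1/2}$, and define the nodes and Lagrange weights

$$z_\nu=\nu h\sqrt{-1},\qquad \ell_\nu=\prod_{\mu\ne\nu}\frac{1-z_\mu}{z_\nu-z_\mu},$$

where $\mu$ and $\nu$ range over $-t,\dots,t$. Every polynomial $\varphi$ of degree at most $2t$ satisfies $\varphi(1)=\sum_\nu\ell_\nu\varphi(z_\nu)$. By Lemma 3,

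$$H=\operatorname{Re}\ 3\int_{1/3}^{2/3}\sum_\nu\ell_\nu\,C[q,z_\nu]\,dq$$

is therefore a circulation that satisfies (6).

It remains to bound $H$. Every parameter $s$ occurring in $C[q,z_\nu]$ has the form $s=q+(\theta-q)z_\nu$ with $\theta\in[0,1]$. The node $z_\nu$ is purely imaginary, $|\theta-q|\le2/3$, and both $q$ and $1-q$ are at least $1/3$. Thus

$$|s|\le q\sqrt{1+4|z_\nu|^2},\qquad|1-s|\le(1-q)\sqrt{1+4|z_\nu|^2}.$$

Since $|z_\nu|^2\le t/(2b)$, we have $(1+4|z_\nu|^2)^{(b-1)/2}\le e^t$. It follows that

$$\big|C[q,z_\nu](A,i)\big|\le2e^t\,w_q^{[b]\setminus\{i\}}(A). \tag{7}$$

For the weights, we have $|1-z_\mu|^2\le3/2$ and $\prod_{\mu\ne\nu}|z_\nu-z_\mu|=h^{2t}(t+\nu)!\,(t-\nu)!$. Using $(2t)!\ge(2t/e)^{2t}$, we get

$$\sum_\nu|\ell_\nu|\le\Big(\frac32\Big)^t(2tb)^t\,\frac{4^t}{(2t)!}\le\Big(\frac{3e^2b}{t}\Big)^t. \tag{8}$$

Together, (5), (7) and (8) give $|H|\le6\,(3e^3b/t)^tf_U$, and $3e^3<61$. $\square$

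### B. The Largest Atom

**Theorem 5:** Let $b\ge2$ and $1\le t\le b$ be integers, and let $k\in\{2t+1,2t+2\}$. The largest probability $a_k(b)$ that a $k$-uniform distribution on $b$ labels can give to one ranking satisfies

$$\Big(\frac{t}{1000\,b}\Big)^t\le a_k(b)\le\Big(\frac tb\Big)^t .$$

*Proof:* Take $H$ and $\Lambda$ from Lemma 4. The function $f_U-H/\Lambda$ is a nonnegative unit flow, and hence is the flow of a distribution $Q$. Put

$$P=\frac{1}{\Lambda+1}\,\mathrm{id}+\frac{\Lambda}{\Lambda+1}\,Q .$$

For $|T|\le2t$, (6) gives

$$c_P=\frac{c_{\mathrm{id}}+\Lambda c_U-c_H}{\Lambda+1}=c_U .$$

So $P$ is $(2t+1)$-uniform.

Now draw a ranking from $P$ and reverse it with probability $1/2$. Reversal changes the sign of every $y_{il}$. The moments of even degree are therefore unchanged, and those of odd degree become zero, as they are under $U$. The resulting distribution is $(2t+2)$-uniform. It gives $\mathrm{id}$ probability at least

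$$\frac1{2(\Lambda+1)}\ge\frac1{14}\Big(\frac t{61b}\Big)^t\ge\Big(\frac t{1000b}\Big)^t .$$

For the upper bound, note that relabeling preserves $k$-uniformity. So Lemma 1 applies to the set of all rankings, with $p=a_k(b)$ and $d=b-1$. It gives

$$\frac1{a_k(b)}\ge\binom{b-1}{t}+\binom{b-1}{t-1}=\binom bt\ge\Big(\frac bt\Big)^t.\qquad\square$$

## VI. k-WAY METHODS AND THE 0/1-LOSS

### A. Independent Relabeling of Blocks

Partition the labels into blocks $B_1,\dots,B_n$. Call a ranking *aligned* if it lists the labels of $B_1$ first, then those of $B_2$, and so on.

The *accuracy* of a prediction under $P$ is the probability that it equals a ranking drawn independently from $P$. This is one minus its 0/1-risk.

**Lemma 6:** Suppose that a $p$-peaked distribution is concentrated on aligned rankings and induces a $k$-uniform distribution on every block. Let $N=\prod_r|B_r|!$. Then $L_k(m,p)\ge N$. Moreover, every randomized $k$-way method that predicts one ranking has accuracy at most $1/N$ under some $p$-peaked distribution.

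*Proof:* The best label of a menu lies in the first block that the menu meets. For menus of size at most $k$, it is uniformly distributed on that intersection. This remains true after any of the $N$ relabelings that preserve each block. The $N$ relabeled distributions are thus $k$-equivalent, and their modes are the $N$ aligned rankings.

A method receives the same input for all these distributions. Their average is uniform on the aligned rankings, so its average accuracy is at most $1/N$. $\square$

### B. The Number of Candidates

Define

$$\beta=\min\Big(\{m\}\cup\big\{t\,p^{-1/t}:\ t\in\mathbb Z,\ 1\le t\le(k-1)/2\big\}\Big). \tag{9}$$

**Theorem 7:** Let $m\ge6$, $2\le k\le m$ and $0<p<1/2$. Then

$$\max\Big\{2^{\lfloor m/2\rfloor},\ \Big(\frac{\beta}{24000}\Big)^m\Big\}\ \le\ L_k(m,p)\ \le\ (5\beta)^m. \tag{10}$$

Moreover, $L_2(m,p)=m!$.

*Proof:* **Upper bound.** If $\beta=m$, use $m!\le m^m$. Otherwise, Lemma 1 shows that every nonempty set of candidates satisfies the hypothesis of Lemma 2 with $d=\lfloor\beta\rfloor$. As $\beta\ge1$, we have $4d+1\le5\beta$.

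**The case $k=2$.** Fix a ranking $\sigma$ with reverse $\rho$. Obtain $\rho_1$ from $\rho$ by exchanging the first two labels, $\rho_2$ by exchanging the third and fourth, and $\rho_{12}$ by making both exchanges. Let $\pi$ be the reverse of $\rho_{12}$. Assign probabilities as follows.

| $\sigma$ | $\rho$ | $\rho_1$ | $\rho_2$ | $\pi$ |
|---|---|---|---|---|
| $1/2-\varepsilon$ | $1/2-2\varepsilon$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ |

These five rankings are distinct, and the distribution is $p$-peaked for small $\varepsilon>0$. Replacing $\rho_1,\rho_2$ by $\rho,\rho_{12}$ changes no pairwise probability and makes the distribution invariant under reversal. So all pairwise probabilities equal $1/2$. Lemma 6 with a single block gives $L_2(m,p)=m!$. This implies the lower bound in (10), and we assume $k\ge3$ from now on.

**The bound $2^{\lfloor m/2\rfloor}$.** Form $n=\lfloor m/2\rfloor\ge3$ blocks of size two, and a singleton if $m$ is odd. Fix an aligned ranking $\sigma$, and give probability

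- $1/2-\varepsilon$ to $\sigma$,
- $1/2-(n-1)\varepsilon$ to $\sigma$ with all $n$ pairs exchanged,
- $\varepsilon$ to each of the $n$ rankings with all pairs but one exchanged.

Each pair is exchanged with probability $1/2$, and the distribution is $p$-peaked for small $\varepsilon>0$. Lemma 6 applies with $N=2^n$.

**The bound $(\beta/24000)^m$.** We may assume $\beta>24000$. Put

$$b_0=\lfloor\beta/1000\rfloor,\qquad n=\lceil m/b_0\rceil,\qquad b=\lfloor m/n\rfloor .$$

Since $\beta\le m$, we have $2\le n\le2m/b_0$. Consequently,

$$1000\,b\le\beta,\qquad b+1>\frac mn\ge\frac{b_0}2\ge\frac{\beta}{4000}>6. \tag{11}$$

Let $t=\min\{b,\lfloor(k-1)/2\rfloor\}$, and let $R$ be the $(2t+2)$-uniform distribution on $b$ labels from Theorem 5. It is $k$-uniform, because $2t+2\ge\min\{k,b\}$.

Let $\rho$ be a most probable ranking of $R$, with probability $\alpha$. By (9) and (11), $1000\,b\le t\,p^{-1/t}$, and hence $\alpha\ge p$. Also $\alpha\le1/3$, since each label in a menu of size three is chosen with probability $1/3$.

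Form $n$ blocks of size $b$, each identified with $[b]$, and make the remaining labels singletons. With probability $\alpha$, order all $n$ blocks by $\rho$. Otherwise, order them independently according to $R$ conditioned on differing from $\rho$. Each of these blocks then has distribution $R$.

The ranking that uses $\rho$ throughout has probability $\alpha$. Every other ranking has probability at most

$$(1-\alpha)\Big(\frac\alpha{1-\alpha}\Big)^n\le\frac{\alpha^2}{1-\alpha}\le\frac\alpha2 .$$

So the distribution is $p$-peaked, and Lemma 6 applies with $N=(b!)^n$.

Finally, $(b+1)!\ge((b+1)/e)^{b+1}$ and $b+1\le2^{b+1}$ imply $b!\ge((b+1)/6)^{b+1}$. By (11),

$$N\ge\Big(\frac{b+1}6\Big)^{(b+1)n}\ge\Big(\frac\beta{24000}\Big)^m.\qquad\square$$

**Remark:** The function $t\,p^{-1/t}$ decreases until $t=\ln(1/p)$, where it attains its minimum $e\ln(1/p)$. At $t=\lceil\ln(1/p)\rceil$ it is at most $e\lceil\ln(1/p)\rceil$. This gives the table in Section I. Since $\beta>2$, (10) also shows that $\log L_k(m,p)=\Theta(m\log\beta)$ throughout the range of the theorem.

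**Corollary 8:** Under the assumptions of Theorem 7, the best accuracy that a randomized $k$-way method can guarantee for all $p$-peaked distributions lies between

$$p\,(5\beta)^{-m}\qquad\text{and}\qquad\min\big\{2^{-\lfloor m/2\rfloor},\ (24000/\beta)^m\big\}.$$

*Proof:* A uniformly chosen candidate has accuracy at least $p/L_k(m,p)$. The upper bound follows from the second claim of Lemma 6, applied to the constructions above. $\square$

By comparison, predicting the mode has accuracy at least $p$.

### C. Connections with Choice Theory and Combinatorics

It is known that choice probabilities do not determine a distribution over rankings [6], and Turansick [18] characterizes when they do. The bound $2^{\lfloor m/2\rfloor}$ adapts the standard four-label example of this phenomenon. Mao and Wu [13] determine which marginals identify a distribution with a given small support size, whereas we make no assumption on the support. Halpern, Hossain and Tucker-Foltz [7] show that marginal orders on proper subsets do not determine the most probable top label. Within label ranking, further loss functions and repeated choice from subsets are studied in [11]. To our knowledge, the number of possible modes had not been determined in any of these settings.

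Earlier work on $k$-uniform distributions concerns their support. For fixed $k$, supports of size $O(b^k)$ are possible, and size $\Omega(b^{\lfloor(k-1)/2\rfloor})$ is necessary [12]. For $k=3,4$ there are constructions of size $b\,(\log b)^{O(1)}$ [17], [19]. These constructions yield atoms of order $b^{-k}$ and $1/(b(\log b)^{O(1)})$, respectively. Theorem 5 gives the exact order $b^{-\lfloor(k-1)/2\rfloor}$ for every fixed $k\ge3$. It makes no claim about the size of the support.

Raz [16] and Cibulka and Kynčl [3] count sets of permutations under a weaker VC-condition, which forbids all orders from appearing on a large set of labels. Such sets can be superexponentially large [3]. The condition on predecessor sets in Lemma 2 is what gives a base linear in $d$.

The lower bound of Theorem 7 depends on the base learners being classifiers. Suppose they instead return the distribution of the complete order on every set of four labels. The proof of Lemma 1 with $t=1$ then applies to arbitrary pairs of labels, including disjoint ones. The sets of inverted pairs of the candidates thus have VC-dimension below $1/p$. By Sauer's lemma, a family of VC-dimension $d$ on $n$ points has at most $(n+1)^d$ members, so at most $m^{2/p}$ candidates remain.

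## VII. CONCLUSION

We have measured the information about the mode that is lost when label ranking is reduced to exact classification among at most $k$ labels. For $p$-peaked distributions with $p<1/2$ and $m\ge6$, pairwise probabilities may exclude no ranking at all. In general, the worst-case number of candidates is $\Theta(\beta)^m$ with $\beta$ as in (9). We have not optimized the constants in (10), and the exact exponential growth rate for fixed $k\ge3$ and $p$ remains open.
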